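# OPTIMAL ITERATIVE VARIABLE SELECTION IN GAUSSIAN RANDOM AND FIXED EFFECTS PANEL DATA MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock (2013) proposed rerunning the Marginal Bridge estimator on residuals and left the properties of this procedure open. We study a reweighted version of it in Gaussian panels with separable covariates, known serial covariances and any well conditioned correlation matrix across variables. There are about $k\to\infty$ randomly placed relevant variables among $p$ candidates, with $k\le p^{1-c}$ and $NT$ of order $k\log(p/k)$. We find the exact limit of the estimation error after each fixed number of rounds.

We then prove a matching lower bound. It covers every procedure that learns about the covariates through $o(k)$ sets of marginal regressions and $kp^{o(1)}$ vectors of fitted values, however much it computes in between. The bound requires a small amount of randomness in the errors or in the coefficient values.

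If the error variance is $o(k)$ and the nonzero coefficients are bounded away from zero, we obtain an explicit sample size threshold. Above it, the iteration followed by a short forward–backward search is oracle efficient. Below it, every procedure covered by the lower bound fails, although exhaustive search succeeds.

*Key words:* Panel data, Marginal Bridge estimator, iterated screening, oracle property, query complexity.
*JEL codes:* C13, C23, C55.

## 1. Introduction

When candidate variables far outnumber observations, the cheapest way to find the relevant ones is to try them one at a time. The Marginal Bridge estimator of Huang et al. (2008) does this. Kock (2013) showed that it selects the correct panel data model under partial orthogonality when there are $o(\sqrt{NT})$ relevant variables. In his largest simulations it often lost relevant variables. Following Fan and Lv (2008), he suggested applying it repeatedly to residuals and left the analysis for future work.

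This raises three questions. How much does each round gain? When does the iteration reach the true model? Could a cleverer iteration do better? We answer them for Gaussian panels with separable covariates, known serial covariances and about $k$ randomly placed relevant variables, when $NT$ is of order $k\log(p/k)$. Partial orthogonality is replaced by eigenvalue bounds.

Theorem 1 gives the limiting error after each round. The variables not yet found act as part of the error term, so the GLS transform is updated between rounds.

Theorem 2 is the main result. Consider any procedure that runs marginal regressions for $o(k)$ left hand side variables of its own choosing and computes $kp^{o(1)}$ vectors of fitted values. Under a mild noise condition, it cannot beat the iterated Marginal Bridge in the same number of rounds. Outside a countable set of sample size ratios, it cannot beat the limit of that iteration in any number of rounds. No complexity conjecture is used.

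Theorem 3 turns this into a threshold for oracle efficiency when the error variance is $o(k)$ and the coefficients are bounded away from zero. If $\nu$ is the distribution of the nonzero coefficients, the threshold is

$$NT=2k\log(p/k)\ \sup_{w>0}\frac1{w^2}\int_{|x|\le w}x^2\,\nu(dx). \tag{1.1}$$

Sufficient conditions for iterated screening and forward selection are given by Chudik et al. (2018), Zhang et al. (2018) and Kozbur (2020). Fast selection methods for samples of order $k\log p$ are studied by Ndaoud and Tsybakov (2020) and Chen et al. (2026). Without weights, the iteration is a form of the stagewise matching pursuit of Donoho et al. (2012). For independent covariates and spherical errors, recursions of the form (2.3) are known from sparse superposition codes (Joseph and Barron, 2014; Rush et al., 2017) and from message passing with sublinear sparsity (Takeuchi, 2025). The recursion is therefore not new. What Theorem 1 adds is its validity for least squares refitting, with panel errors and an unknown correlation matrix.

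The closest lower bounds are those of Celentano et al. (2020) and Montanari and Wu (2024). They show that message passing is optimal among first order methods with regular updates, for a fixed number of iterations and with $p$ proportional to the sample size. In the sparse regime, Gamarnik and Zadik (2022) and Bandeira et al. (2022) give evidence of a barrier at order $k\log(p/k)$, from the geometry of least squares and from low degree tests. To our knowledge, Theorem 2 is the first bound in this regime with the exact constant for arbitrary updates and a growing number of iterations. Its proof uses Gaussian conditioning as in Bayati and Montanari (2011) and truncated likelihood ratios as in Simchowitz et al. (2018). The new step is to apply them to one coefficient at a time, in a way that keeps errors from accumulating over iterations.

Section 2 sets up the model. Section 3 treats the iteration, Section 4 the lower bound and Section 5 the oracle property. Section 6 concludes, and the proofs are in Section 7.

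## 2. Setup and assumptions

The model is

$$\tilde y_{it}=\tilde x_{it}'\beta+c_i+\tilde\varepsilon_{it},\qquad i=1,\dots,N, \tag{2.1}$$

with $\beta\in\mathbb R^p$ and unobserved heterogeneity $c_i$.

**2.1. Fixed Effects.** The $c_i$ are unrestricted and are removed by forward orthogonal deviations (Arellano, 2003). All assumptions and procedures refer to the transformed data, and $T$ is the number of periods that remain.

**2.2. Random Effects.** The $c_i$ are included in the error term, and $T$ is the number of periods observed.

**2.3. Assumptions.** In either case put $n=NT$. All quantities may depend on $n$, except $\nu$ and the constants $C_0$ and $c>0$. The number of periods may be fixed or growing.

**(A1)** Individuals are i.i.d. Their covariates are centered Gaussian with $\mathrm{Cov}(x_{itj},x_{isl})=\Gamma_{ts}\Sigma_{jl}$. Their errors are $N(0,\Psi)$ and independent of the covariates. The matrices $\Gamma\succ0$ and $\Psi$ are known. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$.

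Premultiplying each individual's data by $\Gamma^{-1/2}$ and stacking gives

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Omega),\qquad \Omega=I_N\otimes\Gamma^{-1/2}\Psi\Gamma^{-1/2}. \tag{2.2}$$

The rows of $X$ are i.i.d. $N(0,\Sigma)$. We write $X_j$ for its columns and $\|h\|_\Sigma^2=h'\Sigma h$.

**(A2)** The vector $\beta$ is independent of $(X,\varepsilon)$. Each index belongs to the active set $S$ independently with probability $\pi=k/p$. For $j\notin S$, $\beta_j=0$. For $j\in S$, $\beta_j=\mu_j+\varsigma g_j$, with independent $\mu_j\sim\nu$ and $g_j\sim N(0,1)$. The law $\nu$ has bounded support, $\nu(\{0\})=0$, and $\varsigma^2\log p\to0$.

**(A3)** $k\to\infty$, $k\le p^{1-c}$, and $n/(2kL)\to\alpha\in(0,\infty)$, where $L=\log(p/k)$.

**(A4)** $\sigma^2I\preceq\Omega\preceq C_0\sigma^2I$ for some $0\le\sigma^2\le C_0k$. The eigenvalue distribution of $\Omega/k$ converges weakly to a law $H$.

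Assumption (A1) allows relevant and irrelevant variables to be correlated, and the estimator will not use $\Sigma$. The perturbation $\varsigma g_j$ in (A2) is uniformly negligible and may be zero. It matters only for the lower bound. Assumption (A4) allows a bounded error variance, in which case $H$ is concentrated at zero. It also allows errors as variable as the regression function.

Define

$$M(w)=\int_{|x|\le w}x^2\,\nu(dx),\qquad J(\rho)=\alpha\int\frac{H(ds)}{s+\rho},$$

where $J(0)$ may be infinite. Starting from $\rho_0=\int x^2\nu(dx)$ and $\tau_0=\infty$, let

$$\tau_r=J(\rho_{r-1})^{-1/2},\qquad \rho_r=M(\tau_r),\qquad r=1,2,\dots \tag{2.3}$$

Both sequences are nonincreasing.

**(A5)** $\nu(\{-\tau_r,\tau_r\})=0$ for every $r\ge1$.

This is automatic if $\nu$ has no atoms. Otherwise it excludes at most countably many $\alpha$, because $\tau_r$ is strictly decreasing in $\alpha$ while positive.

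## 3. The iterated Marginal Bridge estimator

Start from $A_0=\emptyset$ and $b_0=0$. In round $r$, compute

$$e=y-Xb_{r-1},\qquad \hat R=(\|e\|^2-\operatorname{tr}\Omega)_+/n,\qquad K=(\Omega+\hat RI)^{-1}.$$

If $e=0$, nothing is updated. Otherwise fix $0<\gamma<1$ and minimize, for each $j$,

$$(\operatorname{tr}K)x^2-2xX_j'Ke+\lambda|x|^\gamma .$$

This is the weighted Marginal Bridge objective, with $\operatorname{tr}K$ in place of $X_j'KX_j$. By Lemma A of Knight and Fu (2000), zero fails to be a minimizer exactly when $\lambda/\operatorname{tr}K<c_\gamma|X_j'Ke/\operatorname{tr}K|^{2-\gamma}$, where $c_\gamma=\frac2{2-\gamma}\big(\frac{2(1-\gamma)}{2-\gamma}\big)^{1-\gamma}$. We choose $\lambda$ so that this condition reads

$$|X_j'Ke|>\vartheta_n\|Ke\|,\qquad \vartheta_n=\Big(1+\frac1{\log\log(p/n)}\Big)\sqrt{2\log(p/n)}. \tag{3.1}$$

Let $A_r$ consist of $A_{r-1}$ and all $j$ satisfying (3.1). Let $b_r$ be the least squares estimator using the variables in $A_r$. The procedure needs none of $k$, $\nu$ and $\Sigma$, and it does not split the sample.

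**Theorem 1.** *Assume (A1)–(A5) and fix $r\ge1$. Then*

$$k^{-1}\|b_r-\beta\|_\Sigma^2\xrightarrow{p}\rho_r .$$

*Apart from $o_p(k)$ exceptions, a relevant variable belongs to $A_r$ if and only if $|\mu_j|>\tau_r$. Moreover, $P(|A_r|\le k(\log L)^C)\to1$ for some constant $C$.*

Each round finds the coefficients above the current detection limit. Removing them lowers the residual variance, which lowers the limit for the next round.

In the original coordinates the weight matrix is $(\Psi+\hat R\Gamma)^{-1}$, whereas the usual random effects transform uses $\Psi^{-1}$. When $\sigma^2=o(k)$, the proof also applies with $K=I$. It then suffices to whiten the covariates, and $\Psi$ is not needed.

## 4. A lower bound for iterative procedures

An *iterative procedure* observes $y$ and learns about $X$ through requests of two kinds.

**(M)** It chooses any $v\in\mathbb R^n$ and receives $X'v$, that is, all $p$ marginal regressions of $v$.

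**(F)** It chooses any $u\in\mathbb R^p$ and receives the fitted values $Xu$. A coordinate vector $u$ returns a whole column.

Each choice may be any measurable function of $y$, the earlier answers and an independent random seed. The procedure may know every parameter in (A1)–(A4). It makes at most $q$ requests of type (M) and at most $d$ of type (F).

Let $U$ be the span of the vectors submitted under (F). The estimate must lie in $U$, which costs at most one extra request. The procedure has *$r$ rounds* if its (F) requests come in $r$ batches, each chosen before any answer in that batch is seen. The iteration of Section 3 has $r$ rounds and $q=r$.

**(B1)** $1\le q=o(k)$.

**(B2)** $d\ge k$ and $\log(d/k)=o(L)$.

**(B3)** $q=o(\sigma^2+n\varsigma^2)$.

These budgets accommodate up to $q$ steps of iterative thresholding, message passing, or proximal gradient descent with any penalty. They also allow exhaustive search among as many as $d$ screened variables.

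Condition (B1) cannot be weakened to $q=O(k)$. Without noise, $|S|+1$ rows of $X$ determine $\beta$ almost surely, and a row costs one request. Condition (B2) allows $d=n(\log p)^C$. Some condition like (B3) is necessary: if $\sigma=\varsigma=0$ and $\nu$ has finite support, a single row determines $\beta$. For every $q=o(k)$, condition (B3) holds if $\sigma^2$ is of order $k$. It also holds, whatever $\sigma$ is, for a suitable $\varsigma$ allowed by (A2).

Let

$$\rho_*=\sup\{M(w):M(w)>0,\ w^2J(M(w))<1\},\qquad \sup\emptyset=0 .$$

**Theorem 2.** *Assume (A1)–(A4) and (B1)–(B3). For any sequence of iterative procedures let $\Delta=k^{-1}\min_{b\in U}\|b-\beta\|^2_\Sigma$, and fix $\zeta>0$.*

(i) *If the procedures have $r$ rounds, with $r$ fixed, and (A5) holds, then $P(\Delta\ge\rho_r-\zeta)\to1$.*

(ii) *Whatever the number of rounds, $P(\Delta\ge\rho_*-\zeta)\to1$.*

(iii) *For given $\nu$ and $H$, $\rho_*=\lim_r\rho_r$ for all but countably many $\alpha$.*

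By part (i), the iterated Marginal Bridge is optimal round by round. By parts (ii) and (iii), for all but countably many $\alpha$, a fixed number of its rounds comes arbitrarily close to the best error attainable within the whole budget. Knowledge of $\Sigma$, $\nu$ and $k$ does not help to first order.

## 5. The oracle property

Suppose now that $\sigma^2=o(k)$ and that $\nu$ is supported on $\{|x|\ge\underline b\}$ for some $\underline b>0$. Then $J(\rho)=\alpha/\rho$. Put

$$\alpha_*=\sup_{w>0}M(w)/w^2 .$$

To remove the last $o_p(k)$ mistakes we use a forward–backward search in the manner of Zhang (2011). Let $nQ(A)$ be the residual sum of squares of model $A$, and let $e$ be its residual. For a constant $\kappa>0$, start from $A=\{j:b_{r,j}^2>\kappa\}$ and repeat:

1. If $Q(A\setminus\{j\})-Q(A)\le\kappa$ for some $j\in A$, drop one such $j$.
2. Otherwise, if $\max_j(X_j'e/n)^2\ge6\kappa$, add a maximizer.
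3. Otherwise stop, and call the model $\hat S$.

**Theorem 3.** *Assume (A1)–(A4), $\sigma^2=o(k)$ and $\nu(\{|x|<\underline b\})=0$. There is $\kappa_0=\kappa_0(\alpha,C_0,\underline b)>0$ such that the following hold for every fixed $\kappa\in(0,\kappa_0]$.*

(i) *Let $\alpha>\alpha_*$, assume (A5), and fix $r$ with $(\alpha_*/\alpha)^{r-1}\rho_0<\alpha\underline b^2$. The search takes $o_p(k)$ steps and $P(\hat S=S)\to1$. Thus least squares on $\hat S$, or GLS if $\sigma>0$, equals its oracle counterpart with probability tending to one.*

(ii) *Let $\alpha<\alpha_*$. There is $c_1>0$ such that any model of size at most $d$ reported by a procedure satisfying (B1)–(B3) omits at least $c_1k$ relevant variables, with probability tending to one.*

(iii) *For every $\alpha>0$, the minimizer of $Q(A)+2\kappa|A|$ over all models equals $S$ with probability tending to one.*

This is the threshold (1.1). Part (iii) shows that below it the data still identify the true model, so the failure in part (ii) is due to the way the data are used.

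We have $\alpha_*\le1$, with equality only if $|\mu_j|$ is constant. For independent covariates, noiseless $\ell_1$ minimization needs $\alpha\ge1$ whatever $\nu$ is (Donoho and Tanner, 2009).

As an example, let $\nu$ be uniform on $[1,10]$. Table 1 is computed from (2.3). By Theorem 2, its entries are also lower bounds for all procedures satisfying (B1)–(B3).

| Rounds | 1 | 2 | 3 | 4 | unlimited |
|---|---|---|---|---|---|
| Critical $\alpha$ | 37 | 2.32 | 0.97 | 0.65 | 0.37 |

TABLE 1. The value of $NT/(2k\log(p/k))$ needed to find all but $o_p(k)$ relevant variables.

## 6. Conclusions

In the Gaussian model of Section 2, a scalar recursion describes the iterated Marginal Bridge estimator. The same recursion bounds every iterative procedure satisfying (B1)–(B3), and it yields a sharp threshold for oracle efficiency when the noise is small.

The lower bound counts requests and is not a bound on running time. It does not cover methods that form $XX'$ or use the sample norms of all columns. Non-Gaussian covariates and adversarially placed coefficients are not treated.

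## 7. Appendix

Constants $C$ may change between lines and may depend on fixed quantities. "W.h.p." means with probability tending to one. Subscripts by sets denote restrictions, padded with zeros where needed. Note that $\log p\asymp L$ and $n\asymp kL$.

We use standard Gaussian concentration and net bounds (Vershynin, 2018). They give, w.h.p., $|S|=k+o(k)$, $\max_{j\in S}|\beta_j-\mu_j|=o(1)$ and $\|X_S\|\le C\sqrt n$. Call a nonrandom positive definite $n\times n$ matrix $B$ *regular* if its condition number is bounded. For such $B$, $\max_j|X_j'BX_j/\operatorname{tr}B-1|=o_p(1)$.

Put $W(w)=\{j\in S:|\mu_j|\le w\}$.

**Lemma 1.** *Fix $w,\eta,C_1>0$ and let $W=W(w)$.*

(i) *$\|(\Sigma\beta_W-\beta_W)_S\|^2=o_p(k)$. Both $\|\beta_W\|^2$ and $\|\beta_W\|_\Sigma^2$ equal $kM(w)+o_p(k)$.*

(ii) *Only $o_p(k)$ indices $j\le p$ have $|(\Sigma\beta_W)_j|>w+\eta$.*

(iii) *W.h.p. the following holds for every $h$ with $\|h\|\le C_1\sqrt k$. If $|(\Sigma h)_j-\beta_j|\le\eta$ for all but $\eta^2k$ of the $j\in W$, then $\|h\|^2_\Sigma\ge k(M(w)-C\eta)$, with $C$ free of $\eta$.*

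*Proof.* (i) The matrix $\Sigma-I$ has zero diagonal, so $((\Sigma-I)\beta_W)_j$ is independent of the event $j\in S$. Hence

$$E\|((\Sigma-I)\beta_W)_S\|^2=\pi E\|(\Sigma-I)\beta_W\|^2\le C\pi k .$$

The other claims follow from the law of large numbers and the Cauchy–Schwarz inequality.

(ii) Let $\xi_l=\mu_l1\{l\in W\}$ and $\bar\xi=\xi-E\xi$. Since $\|\beta_W-\bar\xi\|^2=o_p(k)$, it suffices to treat $\Sigma\bar\xi$.

Fix $\zeta>0$. A row of $\Sigma$ has at most $C/\zeta^2$ entries above $\zeta$ in absolute value, and none above one. For large $n$, their contribution exceeds $w+\eta/2$ only if two of the corresponding $\xi_l$ are nonzero. This has probability at most $C\pi^2/\zeta^4$. The contribution of the other entries has fourth moment at most $C(\pi\zeta^2+\pi^2)$. The expected number of exceptions is therefore at most $Ck\zeta^2/\eta^4+o(k)$, and $\zeta$ is arbitrary.

(iii) The hypothesis gives $\beta_W'\Sigma h\ge\|\beta_W\|^2-C\eta k$. Now use (i) and $\|h\|_\Sigma^2\ge2\beta_W'\Sigma h-\|\beta_W\|_\Sigma^2$. □

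### 7.1. The iteration

Let $\omega=\log L$, so that $k\omega^C=o(n)$ for every $C$. A random set is *tame* if, for some $C$, it belongs w.h.p. to a family that is determined by $S$ and consists of at most $\exp(k\omega^C)$ sets of size at most $k\omega^C$.

**Lemma 2.** (i) *If $A$ is tame, $\bar A=A\cup S$ and $B$ is regular, then*

$$\|X_{\bar A}'BX_{\bar A}/\operatorname{tr}B-\Sigma_{\bar A\bar A}\|=o_p(1),\qquad \|X_{\bar A}'B\varepsilon\|/\operatorname{tr}B=o_p(\sqrt k).$$

(ii) *$A_r$ is tame for every fixed $r$.*

*Proof.* Condition on $\beta$.

(i) Fix a set and let $|\bar A|\le x\le n$. With probability at least $1-4e^{-x}$, the two norms are at most $C\sqrt{x/n}$ and $C\|\varepsilon\|\sqrt x/n$. Take $x=k\omega^C$ with $C$ large and apply a union bound. Finally, $\|\varepsilon\|^2=O_p(nk)$.

(ii) Suppose $A_{r-1}$ is tame. For each $A$ in its family, let $v$ be the vector $Ke/\|Ke\|$ computed from model $A$, with $v=0$ if $e=0$. This is a function of $(X_{\bar A},\varepsilon)$. Write

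$$X'v=\Sigma_{\cdot\bar A}\Sigma_{\bar A\bar A}^{-1}X_{\bar A}'v+Z'v,$$

where $Z$ is independent of $(X_{\bar A},\varepsilon)$. Given these, $Z'v$ is centered Gaussian with covariance at most $\Sigma$.

The vector with entries $(|Z_j'v|-\sqrt{2L})_+$ has expected squared norm at most $2pe^{-L}=2k$. Its norm is a 1-Lipschitz function of $Z'v$. By concentration and a union bound, its squared norm is w.h.p. at most $k\omega^C$ for all $A$ in the family.

By (i), $\|X_{\bar A}'v\|\le C\sqrt n$ w.h.p. for $A=A_{r-1}$. The ball of that radius in $\mathbb R^{\bar A}$ has a $\sqrt k$-net with at most $\exp(C|\bar A|\omega)$ points. For a net point $x$, let $D(A,x)$ be the set of coordinates at which $\Sigma_{\cdot\bar A}\Sigma_{\bar A\bar A}^{-1}x$ exceeds $\sqrt L/(2\omega)$ in absolute value. It has at most $Ck\omega^2$ elements.

Since $\log(p/n)=L-O(\log L)$, we have $\vartheta_n\ge\sqrt{2L}+\sqrt L/\omega$ for large $n$. Take $x$ nearest to $X_{\bar A}'v$. The preceding bounds show that at most $k\omega^C/L$ indices outside $D(A,x)$ satisfy (3.1). There are at most $\exp(Ck\omega^C)$ sets of that size. Counting also the choices of $A$, of $x$ and of a subset of $D(A,x)$ shows that $A_r$ is tame. □

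Fix $W=W(w)$. A random set is *unrelated to $W$* if it belongs w.h.p. to a family that is determined by $S\setminus W$ and consists of $e^{o(n)}$ sets of size at most $k\omega^C$. This property is preserved by taking subsets, by finite unions, and by adding $o_p(k)$ arbitrary indices.

**Lemma 3.** *Let $A$ be unrelated to $W$. Then $|A\cap W|=o_p(k)$. If $h$ is supported on $A$ and $\|h\|\le C\sqrt k$ w.h.p., then $\{j:|(\Sigma h)_j|>\eta\}$ is unrelated to $W$ for each $\eta>0$.*

*Proof.* Given $S\setminus W$, the other indices belong to $W$ independently with probability at most $2\pi$. A fixed member $D$ of the family therefore satisfies

$$P(|D\cap W|\ge\zeta k\mid S\setminus W)\le2^{|D|}(2\pi)^{\zeta k}=e^{-\zeta kL+o(n)} .$$

A union bound proves the first claim.

For the second, take for each $D$ a $\sqrt{k/L}$-net of the ball of radius $C\sqrt k$ in $\mathbb R^D$. These nets have $e^{o(n)}$ points in total. If $h^\circ$ is the net point nearest to $h$, then $\{j:|(\Sigma h^\circ)_j|>\eta/2\}$ has $O(k)$ elements. It contains all but $O(k/L)$ elements of the set in question. □

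*Proof of Theorem 1.* The size bound is Lemma 2(ii). By Lemma 2(i), uniformly over $h$ supported on $A_r\cup S$,

$$\|Xh+\varepsilon\|^2/n=(1+o_p(1))\|h\|_\Sigma^2+\operatorname{tr}\Omega/n+o_p(k). \tag{7.1}$$

Hence $b_r$ minimizes $\|b-\beta\|_\Sigma^2$ over vectors supported on $A_r$, up to $o_p(k)$.

We use induction on $r$. As long as $\rho_{r-1}>0$, we also prove that $A_r$ is unrelated to $W(w)$ for every $w<\tau_r$. All claims hold for $r=0$ by Lemma 1(i).

If $\rho_{r-1}=0$, the error remains $o_p(k)$ because the models are nested. Then only $o_p(k)$ relevant variables are missing, and $M(\tau_r)=0$, as required. Assume therefore that $\rho_{r-1}>0$.

Put $h=\beta-b_{r-1}$ and $z=X'Ke/\operatorname{tr}K$. By (7.1), $\hat R/k\to\rho_{r-1}$ in probability. Thus $\|K-K_0\|=o_p(\|K_0\|)$ for the regular matrix $K_0=(\Omega+k\rho_{r-1}I)^{-1}$. Lemma 2(i) with $B=K_0$ and $B=K_0^2$, together with concentration of $\varepsilon'K_0^2\varepsilon$, gives

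$$\|(z-\Sigma h)_{A_r\cup S}\|=o_p(\sqrt k),\qquad \|Ke\|^2=(1+o_p(1))\operatorname{tr}K_0 . \tag{7.2}$$

Since $\operatorname{tr}K_0/(2L)\to J(\rho_{r-1})$, rule (3.1) becomes $|z_j|>\tau_r+o_p(1)$.

*The large coefficients are found.* Let $w<\tau_{r-1}$ and $W=W(w)$. Write $h=\beta_W+\tilde h$. The vector $\tilde h$ is supported on $A_{r-1}\cup(S\setminus W)$, which is unrelated to $W$. By Lemma 3, so is $D_\eta=\{j:|(\Sigma\tilde h)_j|>\eta\}$, and $|D_\eta\cap W|=o_p(k)$.

By Lemma 1(i) and (7.2), $|z_j-\mu_j|\le2\eta$ for all but $o_p(k)$ of the $j\in W$. Let $\eta\downarrow0$ and $w\uparrow\tau_{r-1}$, and use (A5) and the induction hypothesis. It follows that $A_r$ contains all but $o_p(k)$ of $S\setminus W(\tau_r)$. By (7.1) and Lemma 1(i), $\|b_r-\beta\|_\Sigma^2\le k\rho_r+o_p(k)$.

*The small coefficients are not found.* Now let $w<\tau_r$ and $\eta=(\tau_r-w)/3$. By (7.2) and Lemma 1(ii), all but $o_p(k)$ of the newly selected indices satisfy

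$$|(\Sigma h)_j|>\tau_r-\eta\quad\text{and}\quad|(\Sigma\beta_W)_j|\le w+\eta .$$

These indices lie in $D_\eta$. So $A_r$ is unrelated to $W$, and $|A_r\cap W|=o_p(k)$.

Apply Lemma 3 to $\beta_{S\setminus W}-b_r$, and then Lemma 1(i) and (iii) with $h=\beta-b_r$. This gives $\|b_r-\beta\|_\Sigma^2\ge kM(w)-o_p(k)$. Letting $w\uparrow\tau_r$ completes the induction. □

### 7.2. The lower bound

Consider a Gaussian vector with the same covariance under two laws $P_1$ and $P_0$. At each of finitely many steps $m=0,1,\dots$, some linear functionals of it are chosen from the earlier answers and observed. Let $I_m$ be the squared Mahalanobis distance between the two laws of all functionals chosen up to step $m$, computed as if they were nonrandom.

For $\Lambda>0$ and $0<\eta<1/2$, call step $m$ *quiet* if $I_m\le2(1-2\eta)\Lambda$ and the likelihood ratio of the answers has not exceeded $e^{(1-\eta)\Lambda}$ up to step $m$. Step $-1$, before any answer, is quiet.

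**Lemma 4.** (i) *Under $P_1$, the probability that some step has $I_m\le2(1-2\eta)\Lambda$ but is not quiet is at most $e^{-\eta^2\Lambda/4}$.*

(ii) *If each event $E_m$, $m\ge-1$, is determined by the answers up to step $m$, then*

$$P_1(E_m\text{ occurs for some quiet }m)\le e^{(1-\eta)\Lambda}P_0\Big(\bigcup_mE_m\Big).$$

*Proof.* Subtract from each new functional its regression on the earlier ones. Given the past, the remainder is Gaussian with the same covariance under both laws, and its squared Mahalanobis distance is $I_m-I_{m-1}$. So, while $I_m$ is finite, the log likelihood ratio is $Y_m+I_m/2$. Under $P_1$, the increments of $Y_m$ are conditionally $N(0,I_m-I_{m-1})$.

The event in (i) requires $Y_m>\eta\Lambda$ at a step with $I_m\le2\Lambda$. Stop before $I_m$ exceeds $2\Lambda$, which is possible because $I_m$ is known at step $m-1$. The maximal inequality for the martingale $\exp(\eta Y_m/2-\eta^2I_m/8)$ gives (i).

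For (ii), split the event according to the first quiet $m$ at which $E_m$ occurs. On each piece the likelihood ratio at step $m$ is at most $e^{(1-\eta)\Lambda}$. □

Now fix a procedure. Step 0 reveals $y$, and each later step is one (M) request or one batch of (F) requests. Let $U_m$ and $V_m$ be the spans of the vectors $u$ and $v$ submitted up to step $m$. Given the seed, both are determined by the answers up to step $m-1$. Let $V$ be the final $V_m$, and let $P_V$ and $P_V^\perp$ be the projections on $V$ and on its orthogonal complement.

Choose $\delta\to0$ so slowly that

$$q/\delta=o(\min\{k,\sigma^2+n\varsigma^2\}).$$

Mark each index with probability $\delta$, independently of everything else. Let $S_0$ be the marked part of $S$, so that $|S_0|=o_p(k)$. The procedure does not see the marks. Define

$$\Xi(R,V)=\Omega+\varsigma^2X_{S_0}X_{S_0}'+RP_V^\perp .$$

For singular $\Xi$, read $x'\Xi^{-1}x$ as $\sup_z(2z'x-z'\Xi z)$.

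**Lemma 5.** *Fix $\rho,\eta>0$. All but $o_p(k)$ of the $j\in S\setminus S_0$ satisfy*

$$X_j'\Xi(k\rho,V)^{-1}X_j\le2L(J(\rho)+\eta).$$

*Proof.* By passing to subsequences, it suffices to treat two cases.

Suppose $\sigma^2/q\to\infty$. The matrix $F=(\Omega+k\rho P_V^\perp)^{-1}-(\Omega+k\rho I)^{-1}$ is positive semidefinite, with rank at most $q$ and norm at most $\sigma^{-2}$. Hence

$$\sum_{j\in S}X_j'FX_j\le\|X_S\|^2q/\sigma^2=o_p(kL).$$

Also, $X_j'(\Omega+k\rho I)^{-1}X_j=2L(J(\rho)+o_p(1))$ uniformly in $j$. The claim follows.

Suppose instead that $\sigma^2=O(q)$. Then $J(\rho)=\alpha/\rho$ and $q/\delta=o(n\varsigma^2)$. We use a leverage argument as in Cohen et al. (2015). For $j\in S$, let $\lambda_j$ be the $j$th diagonal entry of the projection on the row space of $P_VX_{S_0\cup\{j\}}$. It does not depend on the mark of $j$, and $\sum_{j\in S_0}\lambda_j\le q$. Therefore $E\sum_{j\in S}\lambda_j\le q/\delta$.

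If $j\notin S_0$ and $\lambda_j<1$, project the $j$th coordinate vector on the kernel of $P_VX_{S_0\cup\{j\}}$ and rescale. This gives $f\in\mathbb R^{S_0}$ with

$$P_VX_j=P_VX_{S_0}f,\qquad \|f\|^2=\lambda_j/(1-\lambda_j).$$

By Markov's inequality, all but $o_p(k)$ of these indices have $\|f\|^2=o(1)$ and $\|f\|^2/\varsigma^2=o(L)$. For them, $X_j-X_{S_0}f$ is orthogonal to $V$, so

$$X_j'\Xi(k\rho,V)^{-1}X_j\le\frac{\|f\|^2}{\varsigma^2}+\frac{\|X_j-X_{S_0}f\|^2}{k\rho}\le2L\Big(\frac\alpha\rho+o_p(1)\Big).\qquad□$$

Let $\Pi_m$ be the projection on $U_m+\mathbb R^{S_0}$ that is orthogonal for $\|\cdot\|_\Sigma$. Put $h_m=\beta-\Pi_m\beta$ and $D_m=\|h_m\|_\Sigma^2$. The sequence $D_m$ is nonincreasing and changes only at (F) batches. Its final value is at most $k\Delta$.

**Lemma 6.** *Fix $\zeta>0$.*

(i) *W.h.p., $D_0\ge k(\rho_0-\zeta)$.*

(ii) *Let $\rho>0$ and $w^2J(\rho)<1$. W.h.p., simultaneously for all $m\ge1$,*

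$$D_{m-1}\ge k\rho\quad\Longrightarrow\quad D_m\ge k(M(w)-\zeta).$$

*Proof.* Put $\Lambda=\log(p/d)$, so that $\Lambda/L\to1$. For (ii), choose $\rho'\in(0,\rho)$ and $\eta>0$ with $w^2(J(\rho')+\eta)<1-3\eta$. For (i), any $\eta\in(0,1/2)$ will do.

*Step 1: the information about one coefficient.* Condition on the marks and fix an unmarked $j$. Condition further on:

- the seed;
- the set $S\setminus\{j\}$ and its values $\mu_l$;
- the $g_l$ of its unmarked members;
- the columns $X_l$, $l\in S_0\cup\{j\}$.

The law of these variables does not depend on $\beta_j$. Given them and $\beta_j=x$, the pair $(X,y)$ is Gaussian. Its covariance does not depend on $x$, and $x$ shifts its mean by $(0,xX_j)$. Lemma 4 therefore applies to $\beta_j=x$ against $\beta_j=0$. With $x$ the true value, this defines which steps are *quiet for $j$*.

To compute $I_m$, write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Treat $V_m$ and $\mathcal E=\Sigma^{1/2}(U_m+\mathbb R^{S_0\cup\{j\}})$ as fixed. The observed part of $G$ is $(P_{V_m}G,GP_{\mathcal E})$, and its law is free of $x$. The remainder $P_{V_m}^\perp GP_{\mathcal E}^\perp$ is independent of it. Given the observed part, $y$ has covariance $\Xi(R_{jm},V_m)$, where $R_{jm}$ is the squared $\Sigma$-distance from $\beta$ to $U_m+\mathbb R^{S_0\cup\{j\}}$. This distance involves neither $\beta_j$ nor $\beta_{S_0}$. Thus

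$$I_m=\beta_j^2\,X_j'\Xi(R_{jm},V_m)^{-1}X_j . \tag{7.3}$$

Let $1_j$ be the $j$th coordinate vector, and define

$$\ell_{jm}=\|\Pi_m1_j\|_\Sigma^2,\qquad a_{jm}=\big(\Sigma(I-\Pi_m)(\beta-\beta_j1_j)\big)_j .$$

Both are determined by the conditioning variables and the answers up to step $m-1$. Since $\|1_j\|_\Sigma=1$,

$$(\Sigma h_m)_j=a_{jm}+\beta_j(1-\ell_{jm}),\qquad R_{jm}=D_m-\frac{(\Sigma h_m)_j^2}{1-\ell_{jm}}\quad\text{if }\ell_{jm}<1. \tag{7.4}$$

*Step 2: three exceptional sets.* Let $N_1$ contain the $j\in S\setminus S_0$ for which the event in Lemma 4(i) occurs. Then $E|N_1|\le ke^{-\eta^2\Lambda/4}=o(k)$.

Let $N_2$ contain the $j\in S\setminus S_0$ for which

$$\ell_{jm}+a_{jm}^2>e^{-\eta\Lambda/2}$$

for some $m\ge0$ such that step $m-1$ is quiet for $j$. Lemma 4(ii) moves this event to the model in which $j$ is irrelevant. Summing over $j$ and using Markov's inequality,

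$$E|N_2|\le\frac{\pi}{1-\pi}\,e^{(1-\eta/2)\Lambda}\,E\sum_{j\notin S}\max_m(\ell_{jm}+a_{jm}^2).$$

The $\ell_{jm}$ increase in $m$, and their sum over $j$ is at most $C_0(d+|S_0|)$.

For $j\notin S$ we have $a_{jm}=(\Sigma h_m)_j$, which we bound by the Rademacher–Menshov argument. The vectors $\Pi_m\beta$ are partial sums of at most $d+1$ $\Sigma$-orthogonal increments. Each partial sum is a sum of dyadic blocks of increments, at most one from each of $O(\log d)$ levels. At each level, the squared $\Sigma$-norms of the blocks add up to at most $\|\beta\|_\Sigma^2$. By the Cauchy–Schwarz inequality,

$$\sum_j\max_m(\Sigma h_m)_j^2\le C(\log d)^2\|\beta\|_\Sigma^2 .$$

Since $\pi e^\Lambda=k/d$, we obtain

$$E|N_2|\le C\,\frac kd\,e^{-\eta\Lambda/2}\big(d+k(\log d)^2\big)=o(k).$$

Let $N_3$ be the exceptional set of Lemma 5 for $(\rho',\eta)$. None of the three sets depends on $m$.

*Step 3: induction over the steps.* Suppose $j\in S\setminus(S_0\cup N_2)$ and step $m-1$ is quiet for $j$. By (7.4), w.h.p. and uniformly in such $j$ and $m$,

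$$(\Sigma h_m)_j=\beta_j+o(1),\qquad R_{jm}\ge D_m-C . \tag{7.5}$$

Step $-1$ is quiet for every $j$. Lemma 1(iii), with $w$ beyond the support of $\nu$, now gives (i).

For (ii), let $W'=W(w)\setminus(S_0\cup N_1\cup N_2\cup N_3)$ and suppose $D_{m-1}\ge k\rho$. Take $j\in W'$ and $0\le l\le m-1$, and suppose step $l-1$ is quiet for $j$. By (7.5), $R_{jl}\ge k\rho-C\ge k\rho'$. As $V_l\subset V$, this gives $\Xi(R_{jl},V_l)\succeq\Xi(k\rho',V)$. Since $j\notin N_3$, (7.3) yields

$$I_l\le(w+o(1))^2\,2L(J(\rho')+\eta)\le2(1-2\eta)\Lambda .$$

Since $j\notin N_1$, step $l$ is quiet for $j$. By induction, step $m-1$ is quiet for every $j\in W'$.

Hence (7.5) holds at step $m$ throughout $W'$, which omits only $o_p(k)$ elements of $W(w)$. Lemma 1(iii) gives $D_m\ge k(M(w)-\zeta)$. □

*Proof of Theorem 2.* (i) We show by induction that, for each $\zeta>0$, w.h.p. $D_m\ge k(\rho_r-\zeta)$ after the $r$th batch. The case $r=0$ is Lemma 6(i), and the claim is trivial if $\rho_r=0$.

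Otherwise, by (A5), choose $w<\tau_r$ with $M(w)>\rho_r-\zeta/2$. By continuity of $J$, choose $\rho\in(0,\rho_{r-1})$ with $w^2J(\rho)<1$. The induction hypothesis gives $D_{m-1}\ge k\rho$ just before the $r$th batch. Apply Lemma 6(ii) with $\zeta/2$.

(ii) Let $M(w)>0$ and $w^2J(M(w))<1$. For small $\zeta$, the number $\rho=M(w)-\zeta$ is positive and satisfies $w^2J(\rho)<1$. By Lemma 6, w.h.p. $D_0\ge k\rho$, and $D_{m-1}\ge k\rho$ implies $D_m\ge k\rho$ for every $m$. So $\Delta\ge M(w)-\zeta$ w.h.p. Take $M(w)$ close to $\rho_*$.

(iii) Let $\rho_\infty=\lim_r\rho_r$. If $w^2J(M(w))<1$ and $\rho_{r-1}\ge M(w)$, then $\tau_r>w$ and $\rho_r\ge M(w)$. Hence $\rho_\infty\ge\rho_*$.

If $\rho_\infty>0$, then $\tau_r\downarrow\tau=J(\rho_\infty)^{-1/2}$, and $\rho_\infty=M(\tau)$ by right continuity. Thus $\tau^2J(M(\tau))=1$, and this product falls below one when $\alpha$ is replaced by any $\alpha'<\alpha$. Therefore

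$$\rho_*(\alpha)\le\rho_\infty(\alpha)\le\rho_*(\alpha').$$

The monotone function $\rho_*$ has at most countably many discontinuities. □

### 7.3. Exact selection

*Proof of Theorem 3.* We first record two bounds.

There are at most $e^{(2/\alpha+o(1))n}$ supports of size $4k$. So w.h.p. $\|Xh\|\le C\sqrt n\|h\|$ for all $h$ with at most $4k$ nonzero entries. For a fixed unit vector, $P(\|Xh\|\le2\theta\sqrt n)\le(C\theta)^n$. A $\theta/C$-net of the sparse unit vectors has at most $e^{(2/\alpha+o(1))n}$ points. Taking $\theta$ small gives $c_0\in(0,1]$ such that, w.h.p.,

$$\|Xh\|^2\ge c_0n\|h\|^2\quad\text{whenever }h\text{ has at most }4k\text{ nonzero entries}. \tag{7.6}$$

Let $P_A$ project on the span of the columns in $A$, and put $\varepsilon^A=(P_{A\cup S}-P_{A\cap S})\varepsilon$. This projection has rank at most $s=|A\triangle S|$, and at most $p^s$ models have a given $s$. Chi-square tail bounds give, w.h.p. for all $A$,

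$$\|\varepsilon^A\|^2/n\le C\sigma^2|A\triangle S|(\log p)/n=o(1)\,|A\triangle S| . \tag{7.7}$$

We may also assume that $\|X_j\|^2\le2n$ for all $j$ and that $\beta_j^2\ge\underline b^2/2$ on $S$. Set $\kappa_0=c_0^2\underline b^2/48$.

*The search cannot stop at a wrong model of size at most $2k$.* Suppose it stops at $A$, with coefficients $b$ and residual $e$. Put $B=S\setminus A$, $F=A\setminus S$ and $f=(I-P_A)X_B\beta_B$. By (7.6), $\|f\|^2\ge c_0n\|\beta_B\|^2$. Since no variable can be added,

$$\|f\|^2+f'\varepsilon^A=\beta_B'X_B'e\le n\sqrt{6\kappa|B|}\,\|\beta_B\|\le\tfrac12c_0n\|\beta_B\|^2\le\tfrac12\|f\|^2 .$$

Hence $\|f\|\le2\|\varepsilon^A\|$, so $|B|$ and $\|\beta_B\|^2$ are at most $C\|\varepsilon^A\|^2/n$.

Since no variable can be dropped, $2b_j^2>\kappa$ on $F$. Moreover,

$$(I-P_{A\cap S})X_Fb_F=(P_A-P_{A\cap S})(X_B\beta_B+\varepsilon^A).$$

By (7.6), $\kappa|F|\le2\|b_F\|^2\le C\|\varepsilon^A\|^2/n$. Now (7.7) gives $|A\triangle S|\le o(1)|A\triangle S|$, so $A=S$.

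Let $\Phi(A)=Q(A)+2\kappa|A|$. An addition lowers $Q$ by at least $3\kappa$, and a deletion raises it by at most $\kappa$. So every step lowers $\Phi$ by at least $\kappa$.

(i) We have $\rho_s=M(\tau_s)\le\alpha_*\tau_s^2=(\alpha_*/\alpha)\rho_{s-1}$. The choice of $r$ gives $\tau_r<\underline b$ and hence $\rho_r=0$. By Theorem 1, $\|b_r-\beta\|^2=o_p(k)$.

The initial model therefore has $|A\triangle S|=o_p(k)$ and $\Phi(A)=2\kappa k+o_p(k)$. Since $\Phi$ decreases, every later model has at most $2k$ elements w.h.p. For such models, (7.6) gives

$$Q(A)\ge c_0\underline b^2|S\setminus A|/4-\|\varepsilon\|^2/n\ge2\kappa|S\setminus A|-o_p(k).$$

Thus $\Phi(A)\ge2\kappa k-o_p(k)$ throughout. The search stops after $o_p(k)$ steps, and w.h.p. it stops at $S$.

(ii) If $\alpha<\alpha_*$, some $w$ has $w^2J(M(w))=\alpha w^2/M(w)<1$. Hence $\rho_*>0$. Add a final batch requesting the columns of the reported model $A$, which preserves (B2). Then $k\Delta\le C|S\setminus A|$ w.h.p., and Theorem 2(ii) applies.

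(iii) A minimizer $A$ has $\Phi(A)\le\Phi(S)=2\kappa k+o_p(k)$, so $|A|\le2k$ w.h.p. No step can lower $\Phi$, so the search would stop at $A$. Hence $A=S$ w.h.p. □
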